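# General split equality problems without viscosity: strong convergence and the codimension of the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity algorithm of Chen, Wang and Zhang for the general split equality problem converges strongly when its viscosity weights tend to zero and are not summable. We study summable weights, under the usual conditions on the other parameters. In separable Hilbert spaces, suppose that the affine hull of the nonempty solution set has infinite algebraic codimension in $\{(x,y):Ax=By\}$. Then, for any such parameters, the two constraint sets can be written as countable intersections of half-spaces so that, for every constant viscosity mapping, strong convergence fails on an open dense set of starting points. If the codimension is finite and $(x,y)\mapsto Ax-By$ has closed range, convergence is always strong. We also show that a nonempty closed convex set in a Hilbert space is the intersection of two closed convex sets whose alternating projections can fail to converge strongly if and only if its affine hull has infinite codimension.

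**Keywords:** general split equality problem; strong convergence; half-spaces; alternating projections; Hundal's example

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces and let $A:H_1\to H_3$, $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$, the general split equality problem (GSEP) asks for

$$x\in C=\bigcap_{i=1}^\infty C_i\quad\text{and}\quad y\in Q=\bigcap_{i=1}^\infty Q_i\quad\text{with}\quad Ax=By. \tag{1.1}$$

One pair of sets gives Moudafi's split equality problem [1], and $B=I$ gives a split feasibility problem. Put $G(x,y)=Ax-By$ and $S_i=C_i\times Q_i$. Adapting a scheme of Eslamian and Latif [2], Chen, Wang and Zhang [3] studied the iteration

$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_{i=1}^\infty\gamma_{n,i}P_{S_i}(I-\lambda_{n,i}G^*G)w_n, \tag{1.2}$$

where $f$ is a contraction. Their strong convergence theorem requires $\beta_n\to0$ and $\sum\beta_n=\infty$.

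Without a viscosity term, methods of this kind may converge only weakly. Examples go back to Genel and Lindenstrauss [4] and Baillon [5]. Hundal [6] found two closed convex sets, meeting in one point, whose alternating projections do not converge strongly. His example was simplified in [7] and transferred to averaged projections in [8]. Borodin [9] gave a divergent greedy algorithm, which amounts to projecting onto the most distant of a family of half-spaces. Bauschke and Tung [10] showed that Cesàro means of alternating projections can also fail to converge strongly. In these works the problem is constructed together with the example. In the other direction, a Fejér monotone sequence converges strongly if its target set has an interior point [11, Chapter 5].

Here the problem is prescribed. We fix $A,B,C,Q$, and hence the solution set $\Omega=(C\times Q)\cap\ker G$. Any families $\{C_i\},\{Q_i\}$ with intersections $C,Q$ will be called a *description* of the problem. We ask for which problems the condition $\sum\beta_n=\infty$ can be removed, whatever the description. For separable spaces and $G$ with closed range, this is possible exactly when

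$$\operatorname{codim}\Omega:=\dim\bigl(\ker G/\operatorname{span}(\Omega-\Omega)\bigr)$$

is finite. No closure of the span is taken. The range of $G$ is closed, for example, if $B=I$ or $\dim H_3<\infty$.

The main part is the counterexample, which needs no assumption on the range. Every problem of infinite codimension in separable spaces has a description by half-spaces, depending on the parameters, for which only a nowhere dense set of starting points gives strong convergence when $f$ is constant. The same method identifies all sets that can occur as the intersection in an example of Hundal's type.

We borrow from [5–7] the idea of turning slowly through consecutive coordinate planes. Lemma 2.2 uses facial reduction in the sense of Borwein and Wolkowicz [12]. Proposition 3.1 adapts the classical use of Dini's theorem for monotone sequences in ordered spaces [13, Chapter V].

## 2 Preliminaries

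We write $\mathbb B$ for the closed unit ball, $P_S$ for the metric projection onto $S$, and $\rightharpoonup$ for weak convergence. A *half-space* is a set $\{x:\langle a,x\rangle\le b\}$; the whole space is allowed. In a separable Hilbert space, every closed convex set is a countable intersection of half-spaces. For an orthonormal sequence $\{e_k\}_{k\ge1}$ and a bounded set $K$, put

$$E_k=\overline{\operatorname{span}}\{e_l:l\ge k\},\qquad \omega_K(e)=\sup_{z\in K}|\langle e,z\rangle|.$$

If $K$ is convex and $0\in K$, then $\operatorname{span}K=\bigcup_{t>0}t(K-K)=\operatorname{span}(K\cap\mathbb B)$.

**Lemma 2.1** *Let $K\ni0$ be a weakly compact convex subset of a Hilbert space $X$. The following are equivalent:*

(a) *$\operatorname{span}K$ has infinite codimension in $X$;*

(b) *$\omega_K(e_k)\to0$ for some orthonormal sequence;*

(c) *$\omega_K(e_k)\to0$ for some weakly null sequence of unit vectors.*

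*Proof* Assume (a), and let $W$ be a finite-dimensional subspace. Suppose that $\omega_K(e)\ge r\|e\|$ on $W^\perp$ for some $r>0$. By separation, the weakly compact convex set $P_{W^\perp}(K-K)$ contains $W^\perp\cap r\mathbb B$. Then $\operatorname{span}K+W=X$, a contradiction. So $W^\perp$ contains unit vectors with arbitrarily small $\omega_K$, and (b) follows by induction. Clearly (b) implies (c).

If (a) fails, then $X=\operatorname{span}K+W$ with $\dim W<\infty$. The set $K-K+(W\cap\mathbb B)$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains $r\mathbb B$ for some $r>0$. Hence $r\|e\|\le2\omega_K(e)+\|P_We\|$, which excludes (c). □

The two constraint sets may both be large even when their common part is small. The next lemma deals with this difficulty.

**Lemma 2.2** *Let $U,V$ be weakly compact convex subsets of a Hilbert space $X$, both containing $0$. Suppose that $\operatorname{span}(U\cap V)$ has infinite codimension, and let $\delta_1\ge\delta_2\ge\dots>0$. After interchanging $U$ and $V$ if necessary, there is an orthonormal sequence $\{e_k\}$ such that, for every $k$,*

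$$p\in U,\quad q\in V,\quad p-q\in E_k\quad\Longrightarrow\quad|\langle p,e_k\rangle|+|\langle p,e_{k+1}\rangle|\le\delta_k. \tag{2.1}$$

*Proof* Put $\Delta=U-V$ and $M_0=X$. As long as there is a unit vector $h_{m+1}\in M_m$ with $\langle h_{m+1},\cdot\rangle\le0$ on $\Delta\cap M_m$, choose one and put $M_{m+1}=M_m\cap h_{m+1}^\perp$. Then

$$p\in U,\quad q\in V,\quad p-q\in M_m\quad\Longrightarrow\quad p,-q\in\Delta\cap M_m. \tag{2.2}$$

This is clear for $m=0$. In the induction step, $\langle h_{m+1},p\rangle$ and $\langle h_{m+1},-q\rangle$ are nonpositive and have sum zero, so both vanish. We distinguish three cases.

*Case 1: The process stops at $M=M_m$, and $\Delta\cap M$ is a neighborhood of $0$ in $M$.* Put $U'=U\cap M$ and $V'=V\cap M$. By (2.2), $U'-V'=\Delta\cap M$. We claim that

$$\operatorname{span}U'\cap\operatorname{span}V'\subseteq\operatorname{span}(U\cap V).$$

After scaling, an element of the left side has the form $x=p_1-p_2=q_1-q_2$ with $p_i\in U'$, $q_i\in V'$. Put $d=p_1-q_1=p_2-q_2$. For small $t>0$ we have $-td=p_3-q_3$ with $p_3\in U'$, $q_3\in V'$. Thus

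$$\frac{tp_i+p_3}{1+t}=\frac{tq_i+q_3}{1+t}\in U\cap V,\qquad i=1,2.$$

These two points differ by $tx/(1+t)$, which proves the claim.

Since $M$ has finite codimension, one of the two spans, say $\operatorname{span}U'$, has infinite codimension in $M$. Lemma 2.1 gives orthonormal $e_k\in M$ with $\omega_{U'}(e_k)\le\delta_k/2$. Now (2.1) follows from (2.2).

*Case 2: The process stops at $M$, and $\Delta\cap M$ is not a neighborhood of $0$ in $M$.* Let $\sigma\ge0$ be the support function of $\Delta\cap M$. By separation there are unit vectors $g_l\in M$ with $\sigma(g_l)\to0$. A weak cluster point $g$ satisfies $\sigma(g)\le0$, so $g=0$ because the process has stopped. Hence $g_l\rightharpoonup0$.

The function $\sigma$ is Lipschitz. After applying Gram–Schmidt to a sufficiently sparse subsequence, we may therefore assume that $\{g_l\}$ is orthonormal and $\sigma(g_{2k-1}),\sigma(g_{2k})\le\delta_k/6$. Put $e_k=(g_{2k-1}-g_{2k})/\sqrt2$.

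Let $p\in U$, $q\in V$ and $p-q\in E_1$. By (2.2), each of

$$\langle g_{2k-1},p\rangle,\quad\langle g_{2k},p\rangle,\quad\langle g_{2k-1},-q\rangle,\quad\langle g_{2k},-q\rangle$$

is at most $\delta_k/6$. Their sum is zero, since $g_{2k-1}+g_{2k}\perp E_1$. So they all lie in $[-\delta_k/2,\delta_k/6]$. This gives $|\langle p,e_k\rangle|\le\delta_k/2$ for every $k$, and (2.1) follows.

*Case 3: The process does not stop.* Then $\{h_m\}$ is orthonormal. Put $W_k=\operatorname{span}\{h_{3k-2},h_{3k-1},h_{3k}\}$, and let $\pi_k$ be the orthogonal projection onto $W_k\oplus W_{k+1}$. Consider the compact sets

$$\Delta_k=\pi_k(\Delta\cap M_{3k-3}),\qquad Z_k=\{y\in\Delta_k:\|y\|\ge\delta_k/2\}+\Delta_k.$$

By the choice of the $h_m$, every nonzero point of $\Delta_k$ has a negative first nonzero coordinate in the basis $h_{3k-2},\dots,h_{3k+3}$. Sums and positive multiples of such points have the same property. Hence the compact set $\operatorname{conv}Z_k$ does not contain $0$.

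Choose $g_k\in W_k\oplus W_{k+1}$ with $\langle g_k,\cdot\rangle<0$ on $Z_k$, taking $g_k=0$ if $Z_k$ is empty, and put $g_0=0$. Since $\dim W_k=3$, there is a unit vector $e_k\in W_k$ orthogonal to $g_{k-1}$ and $g_k$. Then $E_k\subseteq M_{3k-3}$ and $g_k\perp E_k$.

For $p,q$ as in (2.1), both $\pi_kp$ and $\pi_k(-q)$ lie in $\Delta_k$, by (2.2). Their sum is orthogonal to $g_k$, so it is not in $Z_k$. Therefore $\|\pi_kp\|<\delta_k/2$, which gives (2.1). □

Given an orthonormal sequence $\{e_k\}$, list the unit vectors

$$\cos\frac{\pi s}{2^{k+1}}\,e_k+\sin\frac{\pi s}{2^{k+1}}\,e_{k+1},\qquad k\ge1,\quad s=0,1,\dots,2^k-1,$$

in lexicographic order of $(k,s)$ as $v_1,v_2,\dots$. Let $k(j)$ be the value of $k$ belonging to $v_j$, and put

$$d_j=v_j-v_{j+1},\qquad\eta_j=4^{-k(j)},\qquad F_j=\overline{\operatorname{conv}}\{0,v_j,v_{j+1},\dots\}. \tag{2.3}$$

Thus $v_j\rightharpoonup0$ and $\sum_j\eta_j=1$. The sets $F_j\subseteq E_{k(j)}\cap\mathbb B$ are weakly compact and decreasing.

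**Lemma 2.3** *We have $d_j\in\operatorname{span}\{e_{k(j)},e_{k(j)+1}\}$, $\|d_j\|\le1$, and $\langle g,d_j\rangle\le2\eta_j$ for all $g\in F_j$.*

*Proof* Put $k=k(j)$. The points $v_j,v_{j+1}$ lie on the quarter circle from $e_k$ to $e_{k+1}$, and $\|d_j\|\le\pi2^{-k-1}$. Hence $\langle v_j,d_j\rangle=\|d_j\|^2/2\le2\eta_j$.

It remains to check that $\langle v_l,d_j\rangle\le0$ for $l>j$. If $k(l)=k$, this holds because $v_l$ is closer to $v_{j+1}$ than to $v_j$. If $k(l)>k$, it follows from $\langle v_l,e_k\rangle=0$, $\langle v_l,e_{k+1}\rangle\ge0$ and $\langle d_j,e_{k+1}\rangle\le0$. □

We now turn to (1.2). Put $H=H_1\times H_2$, $N=\ker G$, $L=\|G\|^2$ and $T_{n,i}=P_{S_i}(I-\lambda_{n,i}G^*G)$. The weights are nonnegative, with $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1$. We use the following conditions:

(i) $\beta_n<1$ for all $n$, and $\sum_n\beta_n<\infty$;

(ii) $\liminf_n\gamma_{n,i}>0$ for each $i$;

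(iii) $\lambda_{n,i}>0$, $\lambda_{n,i}L<2$, and $\liminf_n\lambda_{n,i}(2-\lambda_{n,i}L)>0$ for each $i$.

Condition (i) allows $\beta_n\equiv0$. Define the residuals

$$r_m(w)=\max\{\|Gw\|,\operatorname{dist}(w,S_1),\dots,\operatorname{dist}(w,S_m)\}.$$

Recall Opial's lemma [11]: a sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set.

**Lemma 2.4** *Assume* (i)–(iii) *and $0\in\Omega$. Then $\{w_n\}$ and $\{f(w_n)\}$ lie in some ball $R\mathbb B$. If $f\equiv u$, any $R\ge\max\{\|w_0\|,\|u\|\}$ will do. Moreover:*

(a) *for every $z\in N$,*
$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2+(R+\|z\|)^2\Bigl(\beta_n+\sum_{i:\,z\notin S_i}\gamma_{n,i}\Bigr);$$

(b) *$\sum_nr_m(w_n)^2\le K_mR^2$, where $K_m$ depends only on $m$, $L$ and the parameters;*

(c) *$\{w_n\}$ converges weakly to a point of $\Omega$.*

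*Proof* Let $z\in S_i\cap N$ and $w'=w-\lambda_{n,i}G^*Gw$. Expanding $\|w'-z\|^2$ and using the projection inequality gives

$$\|T_{n,i}w-z\|^2\le\|w-z\|^2-\lambda_{n,i}(2-\lambda_{n,i}L)\|Gw\|^2-\operatorname{dist}(w',S_i)^2. \tag{2.4}$$

In particular, $\|T_{n,i}w\|\le\|w\|$. If $\kappa<1$ is a Lipschitz constant of $f$, then

$$\|w_{n+1}\|\le(1-\beta_n)\|w_n\|+\beta_n\bigl(\kappa\|w_n\|+\|f(0)\|\bigr)\le\max\Bigl\{\|w_n\|,\frac{\|f(0)\|}{1-\kappa}\Bigr\}.$$

This proves the assertions about $R$. Part (a) follows from (2.4) and convexity of $\|\cdot\|^2$.

Next, $\operatorname{dist}(w,S_i)^2\le2\operatorname{dist}(w',S_i)^2+2\lambda_{n,i}^2L\|Gw\|^2$, and the numbers $\lambda_{n,i}^2L$ are bounded. By (ii), (iii) and (2.4) with $z=0$, there are $c_m>0$ and $n(m)$, depending only on $m$, $L$ and the parameters, such that

$$\|w_{n+1}\|^2\le\|w_n\|^2+\beta_nR^2-c_mr_m(w_n)^2\qquad(n\ge n(m)).$$

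Summing, and using $r_m(w_n)^2\le\max\{1,L\}R^2$ for $n<n(m)$, proves (b).

Each $r_m$ is weakly lower semicontinuous, so (b) puts all weak cluster points in $\Omega$. By (a), $\|w_n-z\|$ converges for every $z\in\Omega$. Opial's lemma gives (c). □

The following result is used only in Corollary 3.3.

**Lemma 2.5** ([3, Theorem 3.2]) *Assume $\Omega\ne\emptyset$,* (ii), (iii), *$\liminf\alpha_n>0$, $\beta_n\to0$ and $\sum\beta_n=\infty$. Then* (1.2) *converges strongly to a point of $\Omega$.*

The statement in [3] asks only that $\lambda_{n,i}\in(0,2/L)$. Its proof takes a limit of the step sizes inside this interval, which (iii) permits.

## 3 Main results

We begin with the reason that finite codimension gives strong convergence.

**Proposition 3.1** *Let $N$ be a closed subspace of a Hilbert space. Let $K\subseteq N$ be weakly compact and convex, with $0\in K$ and $\operatorname{span}K$ of finite codimension in $N$. Suppose that $w_n\rightharpoonup w^*$ and*

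$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2+\varepsilon_n\qquad(z\in K),$$

*where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $P_Nw_n\to P_Nw^*$ strongly.*

*Proof* Taking $z=0$ shows that $\ell=\lim\|w_n\|^2$ exists. The weakly continuous functions

$$z\mapsto\|w_n\|^2-2\langle w_n,z\rangle+\sum_{l\ge n}\varepsilon_l$$

decrease on $K$ to the weakly continuous function $\ell-2\langle w^*,z\rangle$. By Dini's theorem the convergence is uniform. Hence the weakly null sequence $y_n=P_N(w_n-w^*)$ satisfies $\omega_K(y_n)\to0$. If a subsequence of $\|y_n\|$ were bounded away from zero, normalizing it would contradict Lemma 2.1. □

**Theorem 3.2** *Fix $A,B$ and closed convex sets $C,Q$ with $\Omega\ne\emptyset$. Fix parameters satisfying* (i)–(iii).

(a) *Suppose that $\operatorname{codim}\Omega<\infty$ and $G$ has closed range. Then* (1.2) *converges strongly to a point of $\Omega$ for every description, every contraction $f$ and every $w_0$.*

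(b) *Suppose that $\operatorname{codim}\Omega=\infty$ and $H_1,H_2$ are separable. Then there are half-spaces $C_i,Q_i$ with $\bigcap C_i=C$ and $\bigcap Q_i=Q$ such that, for every constant $f$, the set of $w_0$ for which* (1.2) *converges strongly is closed and nowhere dense in $H$.*

*Proof* Translation by a point of $\Omega$ preserves the form of (1.2), because that point lies in $\ker G$. So we assume $0\in\Omega$.

(a) By Lemma 2.4, $w_n\rightharpoonup w^*\in\Omega$ and $Gw_n\to0$. As $G$ has closed range, it is bounded below on $N^\perp$, so $P_{N^\perp}w_n\to0$. Lemma 2.4(a) and Proposition 3.1, with $K=\Omega\cap\mathbb B$, give $P_Nw_n\to w^*$.

(b) We divide the proof into four steps.

*Step 1: Enlarging the constraints.* Put

$$U=\{(x,y)\in N\cap\mathbb B:x\in C\},\qquad V=\{(x,y)\in N\cap\mathbb B:y\in Q\}.$$

Then $U\cap V=\Omega\cap\mathbb B$. Apply Lemma 2.2 in $N$ with $\delta_k=4^{-k}/(k+1)$. The argument below is symmetric in the two factors, so we may assume that no interchange is needed. From the resulting $\{e_k\}\subset N$, form $v_j,d_j,\eta_j,F_j$ as in (2.3). With $\mathrm{pr}_1,\mathrm{pr}_2$ the coordinate projections of $H$, define

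$$\Sigma_j=(C+\mathrm{pr}_1F_j)\times(Q+\mathrm{pr}_2F_j).$$

These sets are closed, convex and decreasing, and $\Sigma_j\supseteq\Omega+F_j$. Every sequence $g_j\in F_j$ is weakly null, and $C,Q$ are weakly closed. Hence $\bigcap_j\Sigma_j=C\times Q$.

Let $k=k(j)$ and $w\in\Sigma_j\cap N$ with $\|w\|\le k$. There are $g,g'\in F_j$ with $\mathrm{pr}_1(w-g)\in C$ and $\mathrm{pr}_2(w-g')\in Q$. Then

$$p=\frac{w-g}{k+1}\in U,\qquad q=\frac{w-g'}{k+1}\in V,\qquad p-q\in E_k.$$

By (2.1) and Lemma 2.3,

$$\langle w,d_j\rangle=(k+1)\langle p,d_j\rangle+\langle g,d_j\rangle\le3\eta_j. \tag{3.1}$$

Write $\Sigma_j=\bigcap_{s\ge1}\Sigma_{j,s}$, where each $\Sigma_{j,s}$ is a product of two half-spaces. There is an integer $\nu_j\ge j$ such that

$$\|w\|\le k(j),\quad\|Gw\|\le\frac1{\nu_j},\quad\max_{s\le\nu_j}\operatorname{dist}(w,\Sigma_{j,s})\le\frac1{\nu_j}\quad\Longrightarrow\quad\langle w,d_j\rangle\le4\eta_j. \tag{3.2}$$

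Otherwise there would be a counterexample for every large integer, and a weak cluster point of these would contradict (3.1).

*Step 2: Numbering the half-spaces.* Let $\mathcal L_j$ be the finite list of the sets $\Sigma_{l,s}$ with $l\le j$ and $s\le\nu_j$. Start with $i_1=1$ and $n_0=0$. Given $i_j$ and $n_{j-1}$, let $S_{i_j},\dots,S_{m_j}$ enumerate $\mathcal L_j$. Choose first an integer $n_j$, and then $i_{j+1}>m_j$, so that

$$n_j-n_{j-1}>K_{m_j}k(j)^2\nu_j^2,\qquad\sum_{n<n_j}\ \sum_{i\ge i_{j+1}}\gamma_{n,i}\le\eta_j. \tag{3.3}$$

The first choice is legitimate because the constants $K_m$ of Lemma 2.4 do not depend on the sets. The second involves the tails of finitely many convergent series. At all unused indices put $S_i=H$.

Every $\Sigma_{l,s}$ occurs, so $\bigcap S_i=C\times Q$. Writing $S_i=C_i\times Q_i$, we obtain a description by half-spaces. It satisfies

$$\Omega+F_j\subseteq S_i\qquad(i<i_{j+1}). \tag{3.4}$$

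*Step 3: An inequality for strongly convergent orbits.* Let $f\equiv u$, and consider any orbit with $\|w_0\|,\|u\|\le R$. Suppose $k(j)\ge R$. By Lemma 2.4(b) and (3.3), there is an integer $t_j\in[n_{j-1},n_j)$ with $r_{m_j}(w_{t_j})\le1/\nu_j$. By (3.2),

$$\langle w_{t_j},d_j\rangle\le4\eta_j.$$

Take any $z\in\Omega\cap R\mathbb B$ and $0<\rho\le1$. Put $z_j=z+\rho v_j\in N$ and $c=(2R+1)^2$. Lemma 2.4(a), (3.3) and (3.4) give

$$\|w_t-z_j\|^2\le\|w_s-z_j\|^2+c\sum_{s\le l<t}\beta_l+c\eta_j\qquad(s\le t\le n_j). \tag{3.5}$$

At time $t_j$ we change the reference point from $z_j$ to $z_{j+1}$. Since $\|v_j\|=\|v_{j+1}\|$,

$$\|w_{t_j}-z_{j+1}\|^2-\|w_{t_j}-z_j\|^2=2\rho\langle w_{t_j}-z,d_j\rangle\le8\eta_j-2\rho\langle z,v_j-v_{j+1}\rangle. \tag{3.6}$$

Let $k(J)\ge R$ and $n\le n_{J-1}$. Apply (3.5) on the intervals $[n,t_J],[t_J,t_{J+1}],\dots$, with reference points $z_J,z_{J+1},\dots$, and apply (3.6) at their common endpoints. For $j\ge J$ this gives

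$$\|w_{t_j}-z_j\|^2\le\|w_n-z_J\|^2+c\sum_{l\ge n}\beta_l+(c+8)\sum_{l\ge J}\eta_l+2\rho\langle z,v_j-v_J\rangle.$$

If the orbit converges strongly to $w^*$, the left side tends to $\|w^*-z\|^2+\rho^2$, because $v_j\rightharpoonup0$. Every strongly convergent orbit with $\|w_0\|\le R$ therefore satisfies

$$\rho^2\le\|w_n-z-\rho v_J\|^2+c\sum_{l\ge n}\beta_l+(c+8)\sum_{l\ge J}\eta_l+2|\langle z,v_J\rangle|. \tag{3.7}$$

*Step 4: Strong convergence is exceptional.* Let $Z$ be the set of starting points of strongly convergent orbits. By (iii), the mapping $\Phi_n:w_n\mapsto w_{n+1}$ is nonexpansive. A uniform limit of Cauchy sequences is Cauchy, so $Z$ is closed.

We claim that, for fixed $n$, $w$ and $\rho>0$,

$$\Phi_n(w+\rho v_J)-\Phi_n(w)-(1-\beta_n)\rho v_J\to0\qquad(J\to\infty). \tag{3.8}$$

For a half-space $\{x:\langle a,x\rangle\le b\}$ with $\|a\|=1$, the projection satisfies $x-Px=(\langle a,x\rangle-b)_+a$. Thus $P_{S_i}-I$ sends weakly convergent sequences to strongly convergent ones. Since $Gv_J=0$, the expression in (3.8) equals

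$$\sum_i\gamma_{n,i}\bigl[(P_{S_i}-I)(w_i'+\rho v_J)-(P_{S_i}-I)w_i'\bigr],\qquad w_i'=w-\lambda_{n,i}G^*Gw.$$

Each bracket tends to zero and has norm at most $2\rho$. Dominated convergence proves (3.8).

Suppose now that $w_0+r\mathbb B\subseteq Z$ with $0<r\le1$. Let $\{w_n\}$ be the orbit of $w_0$ and let $z\in\Omega$ be its limit. Put

$$R=1+\max\{\|w_0\|,\|u\|\},\qquad\rho_n=r\prod_{l<n}(1-\beta_l).$$

Let $\{w_n^J\}_n$ be the orbit of $w_0+rv_J$, which also converges strongly. By (3.8), nonexpansiveness and induction on $n$,

$$w_n^J-w_n-\rho_nv_J\to0\qquad(J\to\infty).$$

Fix $n$, apply (3.7) to this orbit with $\rho=\rho_n$, and let $J\to\infty$. We get

$$\rho_n^2\le\|w_n-z\|^2+c\sum_{l\ge n}\beta_l.$$

As $n\to\infty$, the right side tends to zero, while the left side has a positive limit by (i). This contradiction shows that $Z$ has empty interior. □

Together with Lemma 2.5, the theorem tells exactly when the divergence condition of [3] is needed.

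**Corollary 3.3** *Let $H_1,H_2$ be separable, let $G$ have closed range, and let $\Omega\neq\emptyset$. Assume* (ii), (iii), *$\liminf\alpha_n>0$, $\beta_n<1$ and $\beta_n\to0$. Then* (1.2) *converges strongly for every description, contraction and starting point if and only if*

$$\sum_n\beta_n=\infty\qquad\text{or}\qquad\operatorname{codim}\Omega<\infty.$$

*The same equivalence holds if only descriptions by half-spaces and $f=0$ are admitted.*

*Proof* Use Lemma 2.5 if the series diverges, and Theorem 3.2 if it converges. □

We do not decide the case in which $\sum\beta_n<\infty$, the codimension is finite and the range of $G$ is not closed. This case cannot occur when $B=I$. Then $G$ is onto for every $A$, and $\operatorname{codim}\Omega$ is the codimension of the affine hull of $C\cap A^{-1}Q$ in $H_1$.

The theorem also covers simultaneous projections for a countable system of linear inequalities.

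**Corollary 3.4** *Let $D$ be a nonempty closed convex subset of a separable Hilbert space, with affine hull of infinite codimension. For any $\gamma_i>0$ with $\sum\gamma_i=1$, there are half-spaces $C_i$ with $\bigcap C_i=D$ such that*

$$x_{n+1}=\sum_{i=1}^\infty\gamma_iP_{C_i}x_n$$

*converges weakly but not strongly for an open dense set of starting points.*

*Proof* In Theorem 3.2(b) and Lemma 2.4(c), take $C=D$, $H_2=\{0\}$, $G=0$, $\alpha_n=\beta_n=0$, $\lambda_{n,i}=1$ and $\gamma_{n,i}=\gamma_i$. □

Finally, consider the problem with $A=B=I$ and a single pair of sets, which is to find a point of $C\cap Q$. If the intersection is prescribed and the two sets may vary, the same criterion applies to alternating and averaged projections.

**Theorem 3.5** *For a nonempty closed convex subset $D$ of a Hilbert space $X$, the following are equivalent:*

(a) *the affine hull of $D$ has finite codimension in $X$;*

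(b) *for all closed convex $C,Q$ with $C\cap Q=D$, every orbit of $P_QP_C$ converges strongly;*

(c) *for all closed convex $C,Q$ with $C\cap Q=D$, every orbit of $\frac12(P_C+P_Q)$ converges strongly.*

*Proof* Assume $0\in D$ and put $K=D\cap\mathbb B$. Let $T$ be either mapping, and put $r(x)=\max\{\operatorname{dist}(x,C),\operatorname{dist}(x,Q)\}$. Then $T$ is nonexpansive, and the projection inequality gives

$$\|Tx-z\|^2\le\|x-z\|^2-\tfrac12r(x)^2\qquad(z\in C\cap Q). \tag{3.9}$$

For $T=P_QP_C$ we have also used $\operatorname{dist}(x,Q)^2\le2\|x-P_Cx\|^2+2\|P_Cx-Tx\|^2$. By Opial's lemma all orbits converge weakly. Proposition 3.1 with $N=X$ now shows that (a) implies (b) and (c).

Suppose that (a) fails. By Lemma 2.1 there is an orthonormal sequence $\{u_k\}$ with $\omega_K(u_k)\le4^{-k}/6$. Put $e_k=u_{2k}$ and use the notation (2.3). Lemma 2.1, applied to $K+(E_1\cap\mathbb B)$ and the vectors $u_{2k+1}$, shows that $\operatorname{span}D+E_1\ne X$. Choose a unit vector $b\notin\operatorname{span}D+E_1$. The set

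$$Y=3K-3K+(E_1\cap2\mathbb B)$$

is weakly compact and contains no positive multiple of $b$. So, for $0<t\le1$, the distance $\theta(t)$ between $Y$ and the segment $\{sb:t\le s\le1\}$ is positive.

Start with $\varepsilon_0=1$ and $n_0=0$. For $j\ge1$, choose successively $\tau_j$, an integer $n_j$, and $\varepsilon_j$ by

$$\tau_j=\min\{\eta_j,\tfrac13\theta(\varepsilon_{j-1}\eta_j)\},\qquad n_j>n_{j-1}+2\tau_j^{-2},\qquad\varepsilon_j=\eta_j/n_j.$$

Then $\varepsilon_j$ decreases to zero. Define

$$C=D+(E_1\cap\mathbb B),\qquad Q=D+\Bigl\{\sum_{l\ge1}c_l(v_l+\varepsilon_lb):c_l\ge0,\ \sum_lc_l\le1\Bigr\}.$$

The coefficient sequences form a weak\* compact subset of $\ell^1=c_0^*$, and $v_l+\varepsilon_lb\rightharpoonup0$. Hence the set in braces is weakly compact, and $C,Q$ are closed and convex. At a point of $C\cap Q$, the choice of $b$ forces $\sum c_l\varepsilon_l=0$, so all $c_l$ vanish. Therefore $C\cap Q=D$.

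We claim that

$$\|x\|\le1,\quad r(x)\le\tau_j\quad\Longrightarrow\quad\langle x,d_j\rangle\le6\eta_j. \tag{3.10}$$

Write

$$P_Qx=z+\sum_lc_lv_l+tb,\qquad P_Cx=z'+e,$$

with $z,z'\in D$, $e\in E_1\cap\mathbb B$ and $t=\sum c_l\varepsilon_l\le1$. Both projections have norm at most $1$, so $z,z'\in3K$. It follows that

$$\operatorname{dist}(tb,Y)\le\|P_Qx-P_Cx\|\le2\tau_j<\theta(\varepsilon_{j-1}\eta_j).$$

Thus $t<\varepsilon_{j-1}\eta_j$, which gives $t\le\eta_j$ and $\sum_{l<j}c_l\le\eta_j$. Also $|\langle z,d_j\rangle|\le\eta_j$, by the choice of the $u_k$. Lemma 2.3 now yields

$$\langle x,d_j\rangle\le\|x-P_Qx\|+|\langle z,d_j\rangle|+\sum_{l<j}c_l+2\eta_j+t\le6\eta_j,$$

as claimed.

Choose $J$ with $16\sum_{l\ge J}\eta_l\le\frac14$, and let $x_n=T^nv_J$. By (3.9), $\|x_n\|\le1$ and $\sum r(x_n)^2\le2$. So for each $j$ there is an integer $t_j\in[n_{j-1},n_j)$ with $r(x_{t_j})\le\tau_j$. By (3.10),

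$$\|x_{t_j}-v_{j+1}\|^2\le\|x_{t_j}-v_j\|^2+12\eta_j.$$

Since $v_j\in C$ and $\operatorname{dist}(v_j,Q)\le\varepsilon_j$, we have $\|Tv_j-v_j\|\le\varepsilon_j$. One iteration therefore increases $\|x_n-v_j\|$ by at most $\varepsilon_j$. These distances are at most $2$, so up to $n_j$ iterations increase the squared distance by at most $4n_j\varepsilon_j=4\eta_j$. Combining the two estimates gives

$$\|x_{t_j}-v_j\|^2\le16\sum_{l\ge J}\eta_l\le\tfrac14\qquad(j\ge J).$$

If $x_n\to x^*$ strongly, the left side would tend to $\|x^*\|^2+1$, which is impossible. Hence both (b) and (c) fail. □

For example, in $L^2[0,1]$ the sets $\{x:x\ge0\}$ and $\{x:0\le x\le1\}$ both have empty interior and dense affine hull. The first spans $L^2$, so alternating projections converge strongly whenever it is the intersection. The second spans $L^\infty$, which has infinite codimension, since the functions $t^{-s}$, $0<s<\frac12$, are independent modulo $L^\infty$. It is therefore the solution set in counterexamples of the kinds given by Corollary 3.4 and Theorem 3.5.

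## References

1. Moudafi, A: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. **79**, 117-121 (2013)
2. Eslamian, M, Latif, A: General split feasibility problems in Hilbert spaces. Abstr. Appl. Anal. **2013**, Article ID 805104 (2013)
3. Chen, R, Wang, J, Zhang, H: General split equality problems in Hilbert spaces. Fixed Point Theory Appl. **2014**, 35 (2014)
4. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
5. Baillon, J-B: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369-376 (1978)
6. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
7. Matoušková, E, Reich, S: The Hundal example revisited. J. Nonlinear Convex Anal. **4**, 411-427 (2003)
8. Bauschke, HH, Matoušková, E, Reich, S: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715-738 (2004)
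9. Borodin, PA: Example of divergence of a greedy algorithm with respect to an asymmetric dictionary. Math. Notes **109**, 379-385 (2021)
10. Bauschke, HH, Tung, TT: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
11. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
12. Borwein, JM, Wolkowicz, H: Facial reduction for a cone-convex programming problem. J. Aust. Math. Soc. Ser. A **30**, 369-380 (1981)
13. Schaefer, HH: Topological Vector Spaces. Springer, New York (1971)
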